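\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\lab}{\mathbf{c}}
\newcommand{\mv}{\tau_{\mathrm{mv}}}
\newcommand{\tran}{\mathsf{T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}

\title{Sharp convergence guarantees for estimating a sparse network\\ from multiple noisy realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that has been recorded several times, with false and missing edges, can be estimated by fitting a stochastic block model with block-wise error rates. Le, Levin and Levina proposed an EM algorithm for this problem, started from the majority vote. Their guarantee requires a fairly dense network and many realizations. We determine how the same algorithm behaves as the edge probability $w$ tends to zero. Given any fixed number $N\ge3$ of realizations and accurate community labels, it attains the minimax rate whenever consistent estimation is possible. The number of iterations it needs is of order exactly $w^{-5/2}$. When $N$ grows, we find a sharp threshold at $N_*=2\log(1/w)/\log\frac{1}{4p(1-p)}$, where $p$ is the false positive probability. Above the threshold the algorithm converges quickly to the rate available from a noiseless network. Below it, the number of iterations needed is at least exponential in $N$. All bounds are for finite samples and allow label errors that depend on the data.
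\end{abstract}

\tableofcontents

\section{Introduction}

Most networks that reach a data analyst contain errors. In neuroimaging, genomics and social surveys, some recorded edges are spurious and some real edges are missed. Repeated measurements make it possible to learn the error rates together with the network. However, the number of repetitions is usually small, and the underlying network is usually sparse. False edges may then outnumber true ones even after the repetitions are combined by a vote. This paper studies what that does to the standard estimation algorithm.

We use the model of Le, Levin and Levina \cite{LLL}. An unobserved adjacency matrix $A$ on $n$ nodes is drawn from a stochastic block model with fixed labels $\lab\in\{1,\dots,K\}^n$ and edge probabilities $W_{ij}$. We observe $N$ symmetric binary matrices $A^{(1)},\dots,A^{(N)}$. Independently in each of them and for each pair of nodes, a non-edge of $A$ is recorded as an edge with probability $P_{ij}$, and an edge is missed with probability $Q_{ij}$. The entries of $W$, $P$ and $Q$ depend only on the labels of the two nodes. Each block $J$ of node pairs therefore has three parameters $\theta=(w,p,q)$. The algorithm of \cite{LLL} clusters the majority vote network and then runs EM within each estimated block.

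The main theorem of \cite{LLL} shows that these EM iterates converge geometrically to a neighborhood of $\theta$. It assumes $\delta\le w\le1-\delta$ and $\delta\le p,q\le1/2-\delta$, and its hypotheses include
\begin{equation}\label{eq:old}
N\gtrsim\delta^{-2}\log(1/\delta),\qquad |J|\gtrsim N\delta^{-5}.
\end{equation}
Since $\delta\le w$, it needs at least $w^{-2}$ observed networks, and it does not apply at all once $w\ll n^{-2/7}$. On the basis of simulations, the authors suggested that the dependence on $\delta$ is not tight.

Our contribution is to find the correct dependence on sparsity, without changing the algorithm. For every fixed $N\ge3$, which is the range where the model is identifiable, the iterates reach the optimal relative error $1/(w\sqrt{|J|})$ as soon as this quantity is small (Theorem~\ref{thm:fixed}). For communities of linear size this only asks that $nw$ exceed a constant. The same theorem shows that order $w^{-5/2}$ iterations are both sufficient and necessary. For growing $N$, fast convergence needs only order $\log(1/w)$ networks instead of $w^{-2}$, and we identify the leading constant (Theorems~\ref{thm:fast} and~\ref{thm:slow}). We also correct the term in \cite{LLL} that accounts for wrong labels, and give conditions under which a constant fraction of wrong labels is tolerated in sparse networks.

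Three noisy copies of a network are already known to suffice for the method of moments. Chang, Kolaczyk and Yao \cite{CKY} prove this for constant error rates, assuming that the edge density stays away from zero and one. Newman \cite{Newman} applies EM to similar models. Within a block, our problem is also an instance of the crowdsourcing model of Dawid and Skene \cite{DS}. The guarantees for EM in \cite{ZCZJ,GLZ} use a moment-based start and require the number of workers, which is our $N$, to be large.

Finally, our results belong to the literature on EM for mixtures. The proof in \cite{LLL} follows the local contraction approach of \cite{BWY}, and so does our Theorem~\ref{thm:fast}. Global results, some with finite-sample iteration bounds, are available for symmetric Gaussian mixtures \cite{XHM,WZ,WB}. EM is known to be slow near singular parameters \cite{Dwivedi}, where gradient methods also have plateaus \cite{APO}, and its local rate is known to degenerate when one component is rare \cite{LZW}. Closest to Theorem~\ref{thm:fixed} is the work of Balanov and Bendory \cite{BB}. They prove global convergence, without a rate, of population EM for univariate Gaussian mixtures with free weights. Their argument counts the zeros of Lindsay's gradient function \cite{Lindsay} by total positivity \cite{Karlin}; see also \cite{LR}. Our Lemma~\ref{lem:gradient} is a quantitative form of this idea. It has to be uniform as the components merge and as the true weight vanishes, because the slowest part of the trajectory lies in that region.

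\section{Optimal rates and the role of sparsity}\label{sec:optimal}

We begin with a benchmark. Fix two communities $k,l$ of sizes $n_k,n_l\ge2$, and let $J$ be the set of unordered pairs of distinct nodes with labels $k$ and $l$. Let $S=A^{(1)}+\dots+A^{(N)}$ and $b_z(s)=\binom Ns z^s(1-z)^{N-s}$. The counts $S_{ij}$ on $J$ are independent, with distribution
\[
f=(1-w)\,b_p+w\,b_u,\qquad u:=1-q.
\]
For $N\le2$, this distribution does not determine $\theta$ \cite{Teicher}. Throughout the paper we assume that, for some $\delta\in(0,1/4)$,
\begin{equation}\label{eq:standing}
\delta\le p,q\le 1/2-\delta,\qquad 0<w\le1/2 .
\end{equation}
There is no lower bound on $w$. The case $w>1/2$ follows by taking complements of all networks, since our proofs allow ties in the vote to be broken either way.

When $w$ is small, it is the relative error in $w$ that determines the accuracy of the posterior odds of an edge. We therefore measure the error of $\theta'=(w',p',q')$ by
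\[
L(\theta',\theta)=\frac{|w'-w|}{w}+|p'-p|+|q'-q| .
\]
This dominates the Euclidean distance used in \cite{LLL}. The following lemma is proved in Appendix~\ref{ap:error}.

\begin{lemma}[The role of sparsity]\label{lem:lower}
Suppose that the labels and all parameters except $w$ are known. For every estimator $\hat\theta$ there is $\theta'=(w',p,q)$ with $w'\in[w/2,w]$ under which, with probability at least $1/4$,
\[
L(\hat\theta,\theta')\ge\frac14\min\left\{1,\ \max\left(\frac{1}{\sqrt{w|J|}},\ \frac{\delta^{N/2}}{w\sqrt{|J|}}\right)\right\}.
\]
\end{lemma}

The first rate in the maximum is the one at which $w$ could be estimated from $A$ itself. The second is the relevant one when $N$ is fixed. In that case consistent estimation requires $w^2|J|\to\infty$.

\section{The estimation algorithm}

\subsection{The EM updates}

Let $\hat\lab$ be an estimate of the labels. As in \cite{LLL}, its error is
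\[
\gamma=\max_{1\le a\le K}\frac{|\{i:\hat\lab_i=a\}\,\triangle\,\{i:\lab_i=a\}|}{n_a},
\]
where the estimated communities are numbered so that this quantity is smallest. Let $\hat J$ be the $(k,l)$ block according to $\hat\lab$, and let $\mu$ be the empirical distribution of the counts $S_{ij}$ on $\hat J$. We write $\mu(\varphi)=\sum_s\mu(s)\varphi(s)$, and similarly for other distributions. Given weights $\varphi:\{0,\dots,N\}\to[0,1]$, the M-step returns
\begin{equation}\label{eq:M}
w^+=\mu(\varphi),\qquad p^+=\frac{\mu(s(1-\varphi))}{N\mu(1-\varphi)},\qquad 1-q^+=\frac{\mu(s\varphi)}{N\mu(\varphi)} .
\end{equation}
The initial estimate $\theta^0$ uses the majority vote weights $\mv(s)=\mathbf 1\{s\ge N/2\}$. Given $\theta^t=(w^t,p^t,q^t)$, the estimate $\theta^{t+1}$ uses the posterior weights $\tau_{\theta^t}$, where
\[
\tau_\theta(s)=\frac{w\,b_{1-q}(s)}{w\,b_{1-q}(s)+(1-w)\,b_p(s)} .
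\]
If $\hat\lab$ comes from spectral clustering, this is exactly the sequence analyzed in \cite{LLL}. Our results hold simultaneously for all labelings with small enough $\gamma$. Any clustering method may thus be applied to the same data.

\subsection{A guarantee of convergence when $N$ is fixed}

Our first theorem gives both the accuracy and the running time of the algorithm. The proof is in Appendix~\ref{ap:fixed}.

\begin{theorem}[Convergence with a fixed number of networks]\label{thm:fixed}
Let $N\ge3$. There are constants $c,C>0$, depending only on $N$ and $\delta$, such that for every $r\ge1$ the following holds with probability at least $1-e^{-r}$. For every labeling with
\[
\sqrt{r/|J|}+\gamma\le cw ,
\]
the iterates satisfy
\begin{align}
L(\theta^t,\theta)&\le Ce^{-cwt}+\frac Cw\left(\sqrt{\frac r{|J|}}+\gamma\right)&&\text{for all }t\ge Cw^{-5/2},\label{eq:upper}\\
w^t&\ge c&&\text{for all }t\le cw^{-5/2}.\label{eq:plateau}
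\end{align}
\end{theorem}

By Lemma~\ref{lem:lower}, the condition on $|J|$ and the sampling term in \eqref{eq:upper} are optimal up to constants. By \eqref{eq:plateau}, so is the number of iterations as $w\to0$: for order $w^{-5/2}$ steps the algorithm reports a dense network.

The exponent has a simple explanation. The vote splits the non-edges into two groups of comparable size, and EM then pulls the two fitted components to within distance of order $\sqrt w$ of each other. At that point the fit matches the first two moments of the data. The remaining discrepancy is of size $w$, and it acts on the fitted weight through the cube of that distance. The weight therefore moves by about $w\cdot w^{3/2}$ per step.

\subsection{A threshold when $N$ grows}

Define
\[
I(x)=\frac12\log\frac1{4x(1-x)},\qquad N_*=\frac{\log(1/w)}{I(p)},\qquad \lambda=\frac{e^{-NI(p)}}{w}+e^{-NI(q)} .
\]
Note that $I(x)\ge2(1/2-x)^2$. By Chernoff's bound, the vote on a given pair is wrong with probability at most $w\lambda$. The next two theorems are proved in Appendix~\ref{ap:growing}.

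\begin{theorem}[Fast convergence above the threshold]\label{thm:fast}
There are absolute constants $c,C>0$ such that, if $\lambda\le(c\delta/N)^4$ and $r\ge1$, the following holds with probability at least $1-e^{-r}$. For every labeling with
\[
\Err:=\sqrt{\frac r{w|J|}}+\frac\gamma w\le c\,\delta\min\left\{1,\frac{\log(1/\lambda)}N\right\},
\]
we have $L(\theta^t,\theta)\le\lambda^{(t+1)/4}+C\Err$ for all $t\ge0$.
\end{theorem}

\begin{theorem}[Slow progress below the threshold]\label{thm:slow}
Let $\eta\in(0,1)$. There are constants $c,C>0$, depending only on $\delta$ and $\eta$, such that, if $C\le N\le(1-\eta)N_*$ and $1\le r\le w|J|$, the following holds with probability at least $1-e^{-r}$. For every labeling with $\gamma\le w$, we have $w^t\ge e^{cN}w$ for all $t\le e^{cN}$.
\end{theorem}

To see that the threshold is sharp, fix $p$ and $q$. Let $w\to0$ with $w|J|\to\infty$, $\gamma=o(w)$ and $N/N_*\to\beta\in(0,\infty)$. If $\beta>1$, then $\lambda$ is at most a positive power of $w$. Every iterate is then consistent, and the sampling term matches Lemma~\ref{lem:lower}. If $\beta<1$, the relative error of $w^t$ diverges for a number of iterations that is polynomial in $1/w$.

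The hypotheses of \cite{LLL} give $\lambda\le e^{-\delta^2N}$, and for $\gamma=0$ they imply those of Theorem~\ref{thm:fast}. Moreover, on the parameter set of \cite{LLL}, the lower bound on $N$ in \eqref{eq:old} can be replaced by $N\ge3$, and $|J|$ need not grow with $N$.

\begin{corollary}[Dense networks]
Suppose also that $w\ge\delta$. There are $c,C>0$, depending only on $\delta$, such that for every $N\ge3$ and $r\ge1$ the following holds with probability at least $1-e^{-r}$. Whenever $\sqrt{r/|J|}+\gamma\le c$,
\[
L(\theta^t,\theta)\le Ce^{-ct}+C\big(\sqrt{r/|J|}+\gamma\big)\qquad\text{for all }t\ge0 .
\]
\end{corollary}

Indeed, Theorem~\ref{thm:fast} covers $N\ge C\delta^{-2}\log(1/\delta)$, and Theorem~\ref{thm:fixed} covers the finitely many remaining values.

\subsection{The effect of estimating the labels}

\begin{remark}
The bound in \cite{LLL} has $\gamma^2$ where ours have $\gamma$. The square comes from the inequality $|\hat J\setminus J|\le\gamma^2|J|$ in Appendix~B.2 of that paper. This inequality is incorrect, since one misplaced node adds a whole row to $\hat J$. In fact, no bound quadratic in $\gamma$ holds for general labelings. Take two equal communities with common $p,q$, and with edge probability $w$ within and $\tilde w\ne w$ between communities. Move a fixed fraction $\gamma$ of the second community into the first. As $n\to\infty$, the distribution $\mu$ of the $(1,1)$ block tends to the mixture with weight $w+(2\gamma+O(\gamma^2))(\tilde w-w)$. By Proposition~\ref{prop:det} below, this is the weight that EM finds.
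\end{remark}

Suppose that $K$ is fixed, the communities have comparable sizes and $A$ is sparse. If $N$ is fixed and different communities have different, fixed, false positive profiles, then the majority vote network is a dense block model whose labels can be recovered exactly \cite{McSherry}. So $\gamma=0$ is attainable. In the opposite case of constant $P$, much less than $\gamma\lesssim w$ is needed. The proof of the next result is in Appendix~\ref{ap:labels}.

\begin{proposition}[Label errors under uniform false positives]\label{prop:labels}
Suppose that $P_{ij}=p$ and $W_{ij}\le\omega$ for all pairs. Then Theorem~\ref{thm:fixed} holds with $\gamma$ replaced by $\gamma\omega+\sqrt{\gamma n/|J|}$, and Theorem~\ref{thm:fast} holds with $\gamma$ replaced by $\gamma\omega+n\sqrt\gamma/|J|$.
\end{proposition}

If $\omega\asymp w$ and $|J|\asymp n^2$, a small constant fraction of wrong labels is thus allowed in Theorem~\ref{thm:fixed} when $nw^2\gtrsim1$. The same is true in Theorem~\ref{thm:fast}, for fixed $p,q$ and $\beta>1$, when $nw\gtrsim1$.

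\section{Discussion}

Sparsity affects the accuracy of the algorithm and its running time in different ways. Three networks are enough for optimal accuracy at every density where estimation is possible. But with fewer than $N_*$ networks the majority vote is a poor start, and a fixed budget of iterations overestimates the density of a sparse network by an unbounded factor.

Several questions remain open. The constants in Theorem~\ref{thm:fixed} depend on $N$ in a way we have not tracked. For $N\to\infty$ below $N_*$, we have therefore shown that the algorithm is slow, but we have no matching upper bound. Theorems~\ref{thm:fixed} and~\ref{thm:slow} treat the noise level as fixed, and the exponent $5/2$ may change if $p$ tends to zero with $w$. Finally, like \cite{LLL}, we analyze one round of clustering followed by EM and take the clustering error as an input.

\appendix

\section{Estimation error}\label{ap:error}

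\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We use Le Cam's two-point method. Let $h\le1/2$ be twice the bound in the lemma, let $w'=(1-h)w$, and let $f'$ be the corresponding mixture. Since $(b_u-b_p)^2\le b_u^2+b_p^2$ and $f\ge\max\{wb_u,(1-w)b_p,\delta^N\}$,
\[
\chi^2(f'\|f)=h^2w^2\sum_s\frac{(b_u(s)-b_p(s))^2}{f(s)}\le2h^2\min\{w,\delta^{-N}w^2\}\le\frac1{2|J|}.
\]
The counts on $J$ are sufficient for $w$. The two laws of the data therefore have Kullback--Leibler divergence at most $1/2$, and total variation distance at most $1/2$. No estimate has loss below $h/2$ under both parameters. So under one of them the loss is at least $h/2$ with probability at least $1/4$.
\end{proof}

From now on, $\|\cdot\|$ is the $\ell_1$ norm and $\mu_J$ is the empirical distribution of the counts on the true block $J$.

\begin{lemma}[Error of the empirical distribution]\label{lem:hist}
If $\gamma\le1/16$, then $|\hat J\triangle J|\le8\gamma|J|$ and $\|\mu-\mu_J\|\le16\gamma$. With probability at least $1-e^{-r}$,
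\[
\|\mu_J-f\|\le\frac{\sqrt{N+1}+\sqrt{2r}}{\sqrt{|J|}}.
\]
\end{lemma}

\begin{proof}
Each pair in $\hat J\triangle J$ contains a node that has entered or left community $k$ or $l$. There are at most $2\gamma(1+\gamma)n_kn_l$ such pairs if $k\neq l$, and at most $\gamma(1+\gamma)n_k^2$ if $k=l$. Both numbers are at most $8\gamma|J|$. Also $\|\mu-\mu_J\|\le2|\hat J\triangle J|/|J|$. The last claim follows from $\E\|\mu_J-f\|\le\sqrt{(N+1)/|J|}$ and McDiarmid's inequality.
\end{proof}

\section{Convergence of the EM algorithm for fixed $N$}\label{ap:fixed}

In this appendix $N\ge3$. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $N$ and $\delta$. Theorem~\ref{thm:fixed} follows from Lemma~\ref{lem:hist} and the following deterministic statement.

\begin{proposition}\label{prop:det}
There is $c_*>0$ such that, for every distribution $\mu$ with $\e:=\|\mu-f\|\le c_*w$,
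\begin{itemize}
\item[(a)] $L(\theta^t,\theta)\le Ce^{-cwt}+C\e/w$ for all $t\ge Cw^{-5/2}$;
\item[(b)] $w^t\ge c$ for all $t\le cw^{-5/2}$.
\end{itemize}
\end{proposition}

We first bound the gain in likelihood from a single step (Section~\ref{sec:progress}), and then count steps (Sections~\ref{sec:upper} and~\ref{sec:lower}). The constant $c_*$ is chosen last, and no other constant depends on it.

\subsection{Preliminaries}

Let $m=\sum_ss\mu(s)/N$. Since $u-p\ge2\delta$ and $w\le1/2$, for small $c_*$ we have
\begin{equation}\label{eq:basic}
\min_s\mu(s)\gtrsim1,\qquad \tfrac34\delta\le m\le u-\tfrac34\delta,\qquad |m-p|+\|\mu-b_m\|\lesssim w .
\end{equation}
Write the current iterate as $(v,x,y)=(w^t,p^t,1-q^t)$, and mark the next one by a superscript $+$. Set
\[
g=(1-v)b_x+vb_y,\qquad V=\sum_s\mu(s)\log\frac{\mu(s)}{g(s)},\qquad d=y-x,\qquad\sigma=v(1-v)d^2 .
\]
Let $F$ and $G$ be the mixing laws of $f$ and $g$, supported on $\{p,u\}$ and $\{x,y\}$. Then $\sigma$ is the variance of $G$. The gradient function \cite{Lindsay} is the polynomial
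\[
D(z)=\sum_sb_z(s)\,\frac{\mu(s)-g(s)}{g(s)} .
\]
It satisfies $(1-v)D(x)+vD(y)=0$. Square brackets denote divided differences in $z$, with derivatives at repeated nodes. In particular, $D[x,y]=(D(y)-D(x))/d$ and $D(x)=-vd\,D[x,y]$.

\begin{lemma}[The form of an update]\label{lem:step}
The following hold at every step.
\begin{itemize}
\item[(i)] $0<v<1$, $0<x<m<y<1$ and $(1-v)x+vy=m$. Also $\min_sg(s)\gtrsim1$ and $V\asymp\|\mu-g\|^2$.
\item[(ii)] There is a constant $\kappa\in(0,1)$ such that each of $v,1-v,x,1-x,y,1-y$ changes by a factor in $[\kappa,1/\kappa]$. Moreover $\sigma^+\gtrsim\sigma$.
\item[(iii)] The increments are
\[
v^+-v=v(1-v)d\,D[x,y],\quad x^+-x=\frac{x(1-x)D'(x)}{N(1+D(x))},\quad y^+-y=\frac{y(1-y)D'(y)}{N(1+D(y))}.
\]
\item[(iv)] Some linear combination of $D'(x)$, $D[x,y]$, $D'(y)$ with strictly positive coefficients is zero.
\item[(v)] $V-V^+\gtrsim\sigma D[x,y]^2+(1-v)x\,D'(x)^2+v(1-y)D'(y)^2$.
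\end{itemize}
\end{lemma}

\begin{proof}
By induction, the weights $\varphi$ in \eqref{eq:M} are nondecreasing and nonconstant, with $\varphi(1)<1$ and $\varphi(N-1)>0$. This gives the first sentence of (i). At $t=0$, all of $v,1-v,x,1-y,d$ are at least a constant, so $V\lesssim1$. Let $\kl$ denote the divergence between Bernoulli laws. The ascent inequality of EM \cite{DLR} reads
\begin{equation}\label{eq:ascent}
V-V^+\ge\kl(v^+,v)+N(1-v^+)\kl(x^+,x)+Nv^+\kl(y^+,y).
\end{equation}
Thus $V\lesssim1$ at all times. Together with \eqref{eq:basic}, this gives $g(s)\gtrsim1$ and the rest of (i).

Now $\rho=\mu/g\asymp1$, and hence $1+D\asymp1$ on $[0,1]$. The M-step gives
\[
v^+=v\,b_y(\rho),\qquad v^+y^+=v\,b_y(s\rho)/N,\qquad v^+(1-y^+)=v\,b_y((N-s)\rho)/N,
\]
and likewise for the other component. The first claim of (ii) follows. So does (iii), because $z(1-z)\partial_zb_z(s)=(s-Nz)b_z(s)$.

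For the current posterior $\tau$,
\[
Nv^+(1-v^+)d^+=\Cov_\mu(s,\tau)\gtrsim\tau(N)-\tau(0)=v(1-v)\frac{y^N(1-x)^N-x^N(1-y)^N}{g(0)g(N)} .
\]
Since $y(1-x)-x(1-y)=d$ and $y(1-x)\ge m(1-m)$, we obtain $d^+\gtrsim d$ and $\sigma^+\gtrsim\sigma$.

The mean is preserved, so $(1-v^+)(x^+-x)+d(v^+-v)+v^+(y^+-y)=0$. With (iii), this gives (iv). Finally, $\kl(a',a)\gtrsim(a'-a)^2/(a(1-a))$ when $a'/a$ and $(1-a')/(1-a)$ are bounded. So (v) follows from \eqref{eq:ascent}, (ii), (iii) and $y,1-x\gtrsim1$.
\end{proof}

Since $g(1)\le N(x+1-y)$, we can fix a constant $\nu\in(0,\delta/2]$ such that
\begin{equation}\label{eq:nu}
\max\{x,1-y\}\ge\nu\quad\text{at all times.}
\end{equation}
Since $G$ has mean $m$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
g-b_m=\sigma\ddot b+O(\sigma d),\qquad\ddot b:=\tfrac12\partial_z^2b_z\big|_{z=m}.
\end{equation}
Every polynomial $\pi$ of degree at most $3\le N$ is a linear combination of the functions $z\mapsto b_z(s)$. If its coefficients are bounded, then
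\begin{equation}\label{eq:moments}
\Big|\int\pi\,dG-\int\pi\,dF\Big|\lesssim\|g-f\| .
\end{equation}

\begin{lemma}[From distributions to parameters]\label{lem:param}
If $R:=\|g-f\|\le cw$ for a small constant $c$, then $L(\theta^t,\theta)\lesssim R/w$.
\end{lemma}

\begin{proof}
We apply \eqref{eq:moments} three times. The choice $\pi=(z-x)(z-y)(z-p)$ gives $w|y-u|\lesssim R$, because $u-x\ge u-m\gtrsim1$. Hence $y-p\gtrsim1$ and $d\gtrsim1$. The choice $\pi=(z-x)(z-y)(z-u)$ then gives $|x-p|\lesssim R$. The choice $\pi=z-x$ gives $vd=wd+O(R)$.
\end{proof}

\subsection{Progress of a single update}\label{sec:progress}

\begin{lemma}[The fitted variance]\label{lem:var}
At all times $\sigma\gtrsim w$ and $V+w^2\asymp\sigma^2$, and $D$ and its derivatives are $O(\sigma)$ on $[0,1]$. There are constants $c_2,C_2>0$ such that $D$ is strictly concave on $[x,y]$ whenever $C_2w\le\sigma\le c_2$.
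\end{lemma}

\begin{proof}
We have $\sum_sb_z(s)b_\zeta(s)/b_m(s)=\ell(z,\zeta)^N$, where
\[
\ell(z,\zeta)=\frac{z\zeta}m+\frac{(1-z)(1-\zeta)}{1-m}.
\]
By \eqref{eq:basic} and \eqref{eq:taylor}, $\|\mu-g\|\lesssim\sigma+w$ and $(\mu-g)/g=(f-g)/b_m+O(\e+\sigma^2+\sigma w)$. Therefore
\[
D''=\Psi_F-\Psi_G+O(\e+\sigma^2+\sigma w),\qquad
\Psi_H(z):=\frac{N(N-1)}{m^2(1-m)^2}\int(\zeta-m)^2\ell(z,\zeta)^{N-2}\,dH(\zeta).
\]
On $[0,1]$ we have $\Psi_G\lesssim\sigma$. We also have $\Psi_F\asymp w$ there, by \eqref{eq:basic} and $\ell(z,u)\ge\delta$. On $[x,y]$ we have $\Psi_G\gtrsim\sigma$, because \eqref{eq:nu} gives $\ell\ge\nu^2$ on $[x,y]^2$. This proves the claim about concavity.

It also shows that $D$ is strictly convex if $\sigma\le cw$ for a small constant $c$. In that case $D'(x)<D[x,y]<D'(y)$, so Lemma~\ref{lem:step}(iv) forces $D'(x)<0<D'(y)$. Then $x$ decreases and $y$ increases, so $\sigma=(m-x)(y-m)$ increases. Since $\sigma\gtrsim1$ initially and $\sigma^+\gtrsim\sigma$ always, we get $\sigma\gtrsim w$ at all times.

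It follows that $\|\mu-g\|\lesssim\sigma$, which bounds $V$ and $D$. Conversely, \eqref{eq:moments} with $\pi=(z-m)^2$ gives $\sigma\lesssim w+\sqrt V$.
\end{proof}

The next lemma shows that the whole residual $\mu-g$ is controlled by the two numbers
\[
h_2=\frac{D'(y)-D'(x)}{d},\qquad h_3=D[x,x,y,y]=\frac{D'(x)+D'(y)-2D[x,y]}{d^2}.
\]
Any two of $D'(x)$, $D[x,y]$, $D'(y)$ differ by at most $d|h_2|+d^2|h_3|$. By Lemma~\ref{lem:step}(iv),
\begin{equation}\label{eq:range}
\max\big\{|D'(x)|,\ |D[x,y]|,\ |D'(y)|\big\}\le d|h_2|+d^2|h_3| .
\end{equation}

\begin{lemma}[A uniform gradient inequality]\label{lem:gradient}
At all times $\|\mu-g\|\lesssim|h_2|+|h_3|+\e$. Moreover,
\begin{align*}
\sigma&\lesssim|D'(x)|+|D[x,y]|+\max\{-D'(y),0\}&&\text{if }1-y\le\delta/2,\\
\sigma&\lesssim|D'(y)|+|D[x,y]|+\max\{D'(x),0\}&&\text{if }x\le\delta/2 .
\end{align*}
\end{lemma}

\begin{proof}
For $z_1,\dots,z_j\in[0,1]$, let $B(z_1,\dots,z_j)$ be the $(N+1)\times j$ matrix whose columns are the divided differences $b[z_1],b[z_1,z_2],\dots,b[z_1,\dots,z_j]$ of $z\mapsto b_z$. Its entries are polynomials in the nodes. We need two facts about its $j\times j$ minors.

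First, they are nonnegative. For distinct nodes in $(0,1)$, the minor on rows $s_1<\dots<s_j$ is
\[
\det\big(b_{z_a}(s_i)\big)_{i,a}\Big/\prod_{a<a'}(z_{a'}-z_a).
\]
This is symmetric in the nodes. For increasing nodes, the numerator is a positive multiple of a generalized Vandermonde determinant in $z/(1-z)$, which is positive. Continuity gives the general case.

Second, let $j=4$, with at most two nodes equal to $0$ and at most two equal to $1$. Then the minor on rows $0,1,N-1,N$ is positive. Otherwise some nontrivial combination of the four polynomials $z^s(1-z)^{N-s}$, $s\in\{0,1,N-1,N\}$, would vanish at all four nodes, counted with multiplicity. If $i$ nodes equal $0$ and $i'$ nodes equal $1$, its first $i$ and last $i'$ coefficients vanish. This is impossible if $i+i'=4$. In the other cases, Descartes' rule in the variable $z/(1-z)$ allows at most $3-i-i'$ zeros in $(0,1)$, while there are $4-i-i'$ nodes there.

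Now consider the $4\times4$ matrix
\[
\Gamma=B(x,x,y,y)^\tran\operatorname{diag}(1/g)\,B(x,p,u,y).
\]
Its entries are bounded. Both node lists satisfy the second fact on the compact set where $x\in[0,1-\delta]$, $y\in[\delta/2,1]$ and $p,u\in[\delta,1-\delta]$. Since $1/g\ge1$, the Cauchy--Binet formula gives $\det\Gamma\gtrsim1$. It also shows that the leading $3\times3$ minor of $\Gamma$ is nonnegative. Hence $\Gamma^{-1}$ is bounded and $(\Gamma^{-1})_{44}\ge0$.

Newton's interpolation formula for $b_z$ at the nodes $x,p,u,y$ is exact on the support of $F-G$. Integrating it gives $f-g=B(x,p,u,y)\,a$ for a vector $a$ with
\[
a_4=\int(z-x)(z-p)(z-u)\,d(F-G)(z)=-vd(y-p)(y-u).
\]
By the definition of $D$,
\begin{equation}\label{eq:gram}
\Gamma a=\big(D(x),\,D'(x),\,D[x,x,y],\,h_3\big)^\tran+O(\e).
\end{equation}
Recall that $D(x)=-vd\,D[x,y]$, and note that $D[x,x,y]=(h_2-dh_3)/2$. By \eqref{eq:range}, the right side of \eqref{eq:gram} is $O(|h_2|+|h_3|+\e)$. This proves the first claim.

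If $1-y\le\delta/2$, then $d\gtrsim1$ and $-a_4\gtrsim v\ge\sigma$. Let $X=|D'(x)|+|D[x,y]|$. The first three entries in \eqref{eq:gram} are $O(X+\e)$, and $h_3=D'(y)/d^2+O(X)$. Therefore
\[
\sigma\lesssim-a_4=-(\Gamma^{-1})_{44}\,D'(y)/d^2+O(X+\e).
\]
The term $\e$ can be absorbed because $\e\le c_*w\lesssim c_*\sigma$. This proves the second claim. The third is proved in the same way with the node lists $(y,y,x,x)$ and $(y,p,u,x)$, for which $a_4=(1-v)d(p-x)(u-x)\gtrsim\sigma$.
\end{proof}

Call a step \emph{interior} if $\min\{x,1-y\}\ge\nu$ at its start, and a \emph{boundary} step otherwise. Subscripts $t$ and $T$ indicate time.

\begin{lemma}[Interior and boundary steps]\label{lem:progress}
At an interior step,
\begin{equation}\label{eq:gain1}
V-V^+\gtrsim\sigma(h_2^2+d^4h_3^2).
\end{equation}
There is a constant $C_1$ such that, if in addition $V\ge C_1\e^2$, then
\begin{equation}\label{eq:gain2}
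V-V^+\gtrsim\sigma(h_2^2+d^4V).
\end{equation}
For every $T$, the boundary steps satisfy
\begin{equation}\label{eq:boundary}
\sum_{t<T,\ t\text{ boundary}}\sigma_t\lesssim1+\log_+\frac1{V_T+w^2}.
\end{equation}
\end{lemma}

\begin{proof}
At an interior step, Lemma~\ref{lem:step}(v) gives
\[
V-V^+\gtrsim\sigma D[x,y]^2+(1-v)D'(x)^2+vD'(y)^2 .
\]
The last two terms add up to at least $v(1-v)(D'(y)-D'(x))^2=\sigma h_2^2$. Since $v,1-v\ge\sigma$, the whole sum is also at least a constant times $\sigma d^4h_3^2$. This proves \eqref{eq:gain1}. If $V\ge C_1\e^2$ with $C_1$ large, Lemma~\ref{lem:gradient} gives $h_2^2+h_3^2\gtrsim V$, and \eqref{eq:gain2} follows.

For boundary steps we add a barrier to the objective. Let
\[
\psi=\log_+\frac{\kappa\nu}{x}+\log_+\frac{\kappa\nu}{1-y},\qquad\Lambda=C_0\log(V+w^2)+\psi,
\]
where $C_0$ is a large constant. At an interior step $\psi=\psi^+=0$, so $\Lambda$ does not increase.

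Consider a boundary step with $1-y<\nu$; the case $x<\nu$ is symmetric. By \eqref{eq:nu}, $x\ge\nu$, so the first term of $\psi$ vanishes before and after the step. By Lemmas~\ref{lem:step} and~\ref{lem:var}, $\psi^+-\psi\lesssim|D'(y)|\lesssim\sigma$. By Lemma~\ref{lem:gradient}, one of $|D'(x)|$, $|D[x,y]|$ and $-D'(y)$ is at least $c\sigma$.

If $-D'(y)\ge c\sigma$ and $1-y<\kappa^2\nu$, then $1-y^+<\kappa\nu$, and Lemma~\ref{lem:step}(iii) gives $\psi-\psi^+\gtrsim\sigma$. In every other case, Lemma~\ref{lem:step}(v) gives $V-V^+\gtrsim\sigma^3$. Since $V+w^2\asymp\sigma^2$, the quantity $\log(V+w^2)$ then drops by at least a constant times $\sigma$.

So for large $C_0$, every boundary step has $\Lambda-\Lambda^+\gtrsim\sigma$. Summing, and using $\Lambda_0\le C$ and $\psi\ge0$, gives \eqref{eq:boundary}.
\end{proof}

The gain in \eqref{eq:gain2} is weakest when $d$ and $h_2$ are both small. We now show that this happens only in a narrow range of values of $V$.

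\begin{lemma}[Height of the plateau]\label{lem:window}
There are a constant $d_0>0$ and a number $V_*=O(w^2)$, independent of $t$, such that $|V-V_*|\lesssim h_2^2+w^2d$ whenever $d\le d_0$.
\end{lemma}

\begin{proof}
Use the inner product $\langle a,a'\rangle=\sum_sa(s)a'(s)/b_m(s)$, with norm $|\cdot|$. Note that $|\ddot b|\asymp1$. Let $e=\mu-g$ and $e_0=\mu-b_m$. Then $|e_0|\lesssim w\lesssim\sigma\le d$, and \eqref{eq:taylor} gives $e=e_0-\sigma\ddot b+O(\sigma d)$. Expanding the logarithm, and using that $h_2$ is the average of $D''$ over $[x,y]$, we get
\[
V=\tfrac12|e|^2+O(\sigma^3),\qquad h_2=2\langle\ddot b,e\rangle+O(\sigma d).
\]
Let $e_0^\perp$ be the part of $e_0$ orthogonal to $\ddot b$, and put $V_*=\frac12|e_0^\perp|^2$. The part of $e$ orthogonal to $\ddot b$ is $e_0^\perp+O(\sigma d)$. The part parallel to $\ddot b$ is $O(|h_2|+\sigma d)$. Thus $|V-V_*|\lesssim h_2^2+\sigma^2d$. Finally,
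\[
\sigma|\ddot b|^2=\langle\ddot b,e_0\rangle-\tfrac12h_2+O(\sigma d),
\]
so $\sigma\lesssim w+|h_2|$ if $d_0$ is small.
\end{proof}

\subsection{Guarantee of convergence}\label{sec:upper}

\begin{proof}[Proof of Proposition~\ref{prop:det}(a)]
By Lemma~\ref{lem:param}, there is a constant $c_1\in(0,1)$ with the following property for small $c_*$. If $V\le c_1w^2$, then the step is interior, $d\gtrsim1$, and
\begin{equation}\label{eq:LV}
L(\theta^t,\theta)\lesssim(\sqrt V+\e)/w .
\end{equation}
We take $c_*$ so small that $C_1\e^2\le c_1w^2$, and count the steps with $V>c_1w^2$.

By \eqref{eq:boundary} and $\sigma\gtrsim w$, there are $O(w^{-1}\log(1/w))$ boundary steps. At an interior step with $d>d_0$, \eqref{eq:gain2} gives $V^+\le(1-cw)V$. So there are also $O(w^{-1}\log(1/w))$ of these.

It remains to count the interior steps with $d\le d_0$. Put $Z=|V-V_*|/w^2$, so that $Z\lesssim w^{-2}$. By \eqref{eq:gain2} and Lemma~\ref{lem:window},
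\[
V-V^+\gtrsim w^3\big((h_2/w)^2+d^4\big),\qquad Z\lesssim(h_2/w)^2+d .
\]
Since also $d^2\ge4\sigma\gtrsim w$, we obtain
\[
V-V^+\gtrsim w^3\max\big\{w^2,\ \min\{Z,Z^4\}\big\}.
\]
The sequence $V_t$ is nonincreasing. Hence, among the steps that start in an interval of length $a$, at most $1+a/a'$ lower $V$ by $a'$ or more. The number of steps with $Z\le\sqrt w$ is therefore $O(w^{5/2}/w^5)=O(w^{-5/2})$.

Let $Z_j=2^j\sqrt w$ for $j\ge0$. The steps with $Z_j<Z\le2Z_j$ start in two intervals of length $Z_jw^2$. Their number is at most a constant times
\[
1+\frac{Z_jw^2}{w^3\min\{Z_j,Z_j^4\}}\lesssim w^{-1}+8^{-j}w^{-5/2}.
\]
Only $O(\log(1/w))$ values of $j$ occur, so the total is $O(w^{-5/2})$.

Thus $V_T\le c_1w^2$ for some $T\lesssim w^{-5/2}$. From then on, \eqref{eq:gain2} gives $V^+\le(1-cw)V$ as long as $V\ge C_1\e^2$. So $V_t\le C_1\e^2+w^2e^{-cw(t-T)}$ for $t\ge T$. For $t\ge2T$, the claim follows from \eqref{eq:LV}.
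\end{proof}

\subsection{Length of the plateau}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:det}(b)]
We may assume that $w$ is below a small constant. Otherwise we can choose $c$ so that only $t=0$ is concerned, and $w^0\gtrsim1$. We follow the iterates through three stages.

\medskip\noindent\emph{A bounded number of initial steps.}
By Lemma~\ref{lem:var}, there is a constant $c_3>0$ such that $V\le c_3$ implies $\sigma\le c_2$. Let $t_1$ be the first time that $V\le c_3$. Before $t_1$ we have $\sigma\gtrsim1$, and hence $d\gtrsim1$. By \eqref{eq:gain2}, each interior step before $t_1$ lowers $V$ by a constant. By \eqref{eq:boundary}, applied with $T<t_1$, there are $O(1)$ boundary steps before $t_1$. So $t_1\lesssim1$. By Lemma~\ref{lem:step}(ii), $v,1-v,x,1-y\gtrsim1$ up to time $t_1$.

\medskip\noindent\emph{The components approach each other.}
Let $t_2\in[t_1,\infty]$ be the first time from $t_1$ on that $\sigma<C_2w$. For $t_1\le t<t_2$, the function $D$ is strictly concave on $[x,y]$. So $D'(x)>D[x,y]>D'(y)$, and Lemma~\ref{lem:step}(iv) gives $D'(x)>0>D'(y)$. Thus $x$ and $1-y$ increase and remain bounded below. By Lemma~\ref{lem:step}(iii),
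\[
\left|\log\frac{v^+}{1-v^+}-\log\frac v{1-v}\right|=\left|\log\frac{1+D(y)}{1+D(x)}\right|\lesssim|D[x,y]|\le D'(x)-D'(y)\lesssim d-d^+ .
\]
The right side telescopes. Hence there is a constant $c_4>0$ with $v\in[2c_4,1-2c_4]$ for all $t\le t_2$. If $t_2=\infty$, we are done.

\medskip\noindent\emph{The plateau.}
From time $t_2$ on, $V\lesssim w^2$ and so $\sigma\asymp w$. Consider the first $T$ steps from $t_2$, and suppose that each starts with $v\in[c_4,1-c_4]$. Then $d\lesssim\sqrt w$, so these steps are interior by \eqref{eq:basic}. Summing \eqref{eq:gain1} over them gives $\sum h_2^2\lesssim w$. By \eqref{eq:range} and $|h_3|\lesssim\sigma$,
\[
|v^+-v|\le d^2|h_2|+d^3|h_3|\lesssim w|h_2|+w^{5/2}.
\]
By the Cauchy--Schwarz inequality, the total change in $v$ is $O(w^{3/2}\sqrt T+w^{5/2}T)$. This is less than $c_4$ if $T\le cw^{-5/2}$ with $c$ small. By induction on $T$, we have $v\ge c_4$ up to time $t_2+cw^{-5/2}$.
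\end{proof}

\section{Convergence of the EM algorithm for growing $N$}\label{ap:growing}

\subsection{Above the threshold}\label{sec:above}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
All constants in this proof are absolute. Let $\tau=\tau_\theta$ be the true posterior, and set
\[
\chi=\min\big\{1,\ \lambda^{-1/2}|\mv-\tau|\big\},\qquad R_0=\frac\delta4\min\Big\{1,\frac{\log(1/\lambda)}N\Big\}.
\]
Since $f(|\mv-\tau|)$ is the error probability of the vote, $f(\chi)\le w\sqrt\lambda$. Also $|\mv-\tau|\le\chi$.

The same function $\chi$ controls all posteriors near $\tau$. Let $L(\theta',\theta)\le R_0$. At every $s$, the log-odds of $\tau_{\theta'}$ and $\tau$ differ by at most
\[
\frac{4|w'-w|}w+\frac{2N}\delta\big(|p'-p|+|q'-q|\big)\le\Delta:=\frac{2N}\delta L(\theta',\theta)\le\frac12\log\frac1\lambda .
\]
Hence $|\tau_{\theta'}-\tau|\le\min\{1,(e^\Delta-1)\tau(1-\tau)\}$. We have $\tau(1-\tau)\le\min\{1/4,|\mv-\tau|\}$. Using $e^\Delta-1\le2\Delta$ for $\Delta\le1$, and $e^\Delta\le\lambda^{-1/2}$ otherwise, we get
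\begin{equation}\label{eq:envelope}
|\tau_{\theta'}-\tau|\le\min\{1,\Delta\}\,\chi .
\end{equation}

For weights $\varphi$, define
\[
Z_1=\mu(\varphi)-w,\qquad Z_2=\mu\big(\varphi\,(u-s/N)\big),\qquad Z_3=\mu\big((1-\varphi)(s/N-p)\big).
\]
Then \eqref{eq:M} reads $w^+-w=Z_1$, $q^+-q=Z_2/w^+$ and $p^+-p=Z_3/(1-w^+)$. All three quantities vanish when $\mu=f$ and $\varphi=\tau$.

The functions $\tau$, $\tau\,(u-s/N)$ and $\chi$ are bounded by one and have second moments at most $w$ under $f$. Also $r\le w|J|$. By Bernstein's inequality, with probability at least $1-e^{-r}$, their means under $\mu_J$ and $f$ differ by $O(\sqrt{rw/|J|})$, and those of $(1-\tau)(s/N-p)$ differ by $O(\sqrt{r/|J|})$. On this event, Lemma~\ref{lem:hist} shows that any weights with $|\varphi-\tau|\le a\chi$, $a\in[0,1]$, satisfy
\begin{equation}\label{eq:Z}
|Z_1|+|Z_2|+w|Z_3|\lesssim w\,(a\sqrt\lambda+\Err).
\end{equation}
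In particular $w/2\le w^+\le3/4$, and so $L(\theta^+,\theta)\le C(a\sqrt\lambda+\Err)$.

Taking $\varphi=\mv$ and $a=1$ gives $L(\theta^0,\theta)\le C(\sqrt\lambda+\Err)$. If $L(\theta^t,\theta)\le R_0$, then \eqref{eq:envelope} and the assumption on $\lambda$ give
\[
L(\theta^{t+1},\theta)\le\frac{2CN\sqrt\lambda}\delta L(\theta^t,\theta)+C\Err\le\lambda^{1/4}L(\theta^t,\theta)+C\Err .
\]
By induction, $L(\theta^t,\theta)\le C\lambda^{1/2+t/4}+2C\Err$. This is at most $R_0$ when $c$ is small, so the induction continues. Since $C\lambda^{1/4}\le1$, the theorem follows.
\end{proof}

\subsection{Below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Constants now depend on $\delta$ and $\eta$, and $N$ is large. Let $\alpha=e^{-NI(p)}$ and $\xi=\alpha^{\eta/5}$. Then $\sqrt\alpha\le\xi\le e^{-cN}$ and $w\le\alpha^{1+\eta}=\alpha\xi^5$. It suffices to prove that $w^t\ge\alpha\xi$ for $t\le\xi^{-1/2}$. We again write $(v,x,y)$ for the iterate, and $\tau$ for its posterior.

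\medskip\noindent\emph{Comparison with pure noise.}
By Bernstein's inequality and a union bound, with probability at least $1-e^{-r}$,
\[
|\mu_J(s)-f(s)|\le\xi f(s)+\frac{C(r+\log N)}{\xi|J|}\quad\text{for all }s.
\]
Using $|f(s)-b_p(s)|\le w$, $r\le w|J|$, $\gamma\le w$ and Lemma~\ref{lem:hist}, we get
\[
|\mu(s)-b_p(s)|\le\xi b_p(s)+CN\alpha\xi^4 .
\]
For weights $\varphi$, put $v^\circ=b_p(\varphi)$ and $y^\circ=b_p(s\varphi)/(Nv^\circ)$. If $\alpha\xi^2\le v^\circ\le3\alpha$, it follows that
\begin{equation}\label{eq:null}
v^+=v^\circ(1+O(\xi)),\qquad y^+=y^\circ+O(\xi),\qquad x^+=p+O(\xi).
\end{equation}

Suppose in addition that $\varphi$ is nondecreasing, so that $x^+\le y^+$, and that $y^+\le3/4$. The new posterior odds
\[
\Omega(s)=\frac{v^+}{1-v^+}\Big(\frac{y^+}{x^+}\Big)^s\Big(\frac{1-y^+}{1-x^+}\Big)^{N-s}
\]
are convex and nondecreasing in real $s$, and $\log\Omega$ has bounded slope. By Jensen's inequality,
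\[
v^\circ\,\Omega(Ny^\circ)\le b_p(\varphi\Omega)\le b_p(\Omega)=v^+(1+O(N\xi)).
\]
Hence $\Omega(Ny^+)\le2$, that is,
\begin{equation}\label{eq:half}
\tau^+(s)\le2/3\quad\text{for }s\le Ny^+ .
\end{equation}

We show by induction that, for $t\le\xi^{-1/2}$,
\begin{equation}\label{eq:induct}
\alpha\xi\le v\le2\alpha,\qquad x=p+O(\xi),\qquad x\le y\le3/4,\qquad\tau(s)\le2/3\ \text{ for }s\le Ny ,
\end{equation}
where the constant in $O(\xi)$ is the one in \eqref{eq:null}. For $\varphi=\mv$, Stirling's formula and Chernoff's bound give $c\alpha/\sqrt N\le v^\circ\le\alpha$. Also $y^\circ=1/2+O(1/N)$, because $b_p$ decays geometrically beyond $N/2$. So \eqref{eq:induct} holds at $t=0$.

\medskip\noindent\emph{One step.}
Assume \eqref{eq:induct}. Let $a=b_y(\tau)$ and $U=\Cov_{b_y}(s,\tau)\ge0$. The last part of \eqref{eq:induct} and the Berry--Esseen theorem give $1-a\ge1/9$. At every $s$,
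\[
b_p\tau=\frac{b_p}{(1-v)b_x}\,vb_y(1-\tau)=(1+O(N\xi))\,vb_y(1-\tau).
\]
So \eqref{eq:null} applies, and
\begin{equation}\label{eq:onestep}
v^+=v(1-a)(1+O(N\xi)),\qquad y^+=y-\frac U{N(1-a)}+O(N\xi).
\end{equation}
We claim that
\begin{equation}\label{eq:aU}
a\lesssim U/\sqrt N+\xi .
\end{equation}
If $y-x$ is below a small constant, then $I(p)\ge2\delta^2$ gives
\[
a\le\frac v{1-v}\sum_s\frac{b_y(s)^2}{b_x(s)}=\frac v{1-v}\Big(1+\frac{(y-x)^2}{x(1-x)}\Big)^N\lesssim\alpha e^{\delta^2N}\le\sqrt\alpha\le\xi .
\]
Otherwise the log-odds of $\tau$ have slope of order one. Then $\tau(s+1)-\tau(s)$ is comparable to $\tau(1-\tau)$ at both $s$ and $s+1$. With $S'\sim\mathrm{Binomial}(N-1,y)$,
\[
U=Ny(1-y)\,\E\big[\tau(S'+1)-\tau(S')\big]\gtrsim N\,b_y\big(\tau(1-\tau)\big).
\]
The values of $s$ with $\tau(s)\le2/3$ contribute at most $3b_y(\tau(1-\tau))$ to $a$. Let $s_0$ be the first remaining value, if there is one. Then $s_0>Ny$, so $s_0$ is at or beyond the mode of $b_y$. Moreover $\tau(s_0)(1-\tau(s_0))\gtrsim1$, since $\tau(s_0-1)\le2/3$. By log-concavity of $b_y$,
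\[
\sum_{s\ge s_0}b_y(s)\le\frac{b_y(s_0)}{\max_sb_y(s)}\lesssim\sqrt N\,b_y(s_0)\lesssim\sqrt N\,b_y\big(\tau(1-\tau)\big).
\]
This proves \eqref{eq:aU}.

\medskip\noindent\emph{Summing the steps.}
By \eqref{eq:onestep} and \eqref{eq:aU}, we have $y^+\le y+CN\xi$ and, for a fixed constant $C_3$,
\[
-C_3\sqrt N\,(y-y^+)-CN^2\xi\le\log(v^+/v)\le CN\xi .
\]
Over at most $\xi^{-1/2}$ steps, the terms containing $\xi$ add up to $o(1)$ as $N\to\infty$, and $y-y^+$ telescopes. Hence $y^+\le3/4$, $v^+\le2\alpha$, and
\[
v^+\ge c\,\alpha N^{-1/2}e^{-C_3\sqrt N}\ge\alpha\xi .
\]
Together with \eqref{eq:null} and \eqref{eq:half}, this gives \eqref{eq:induct} at the next time.
\end{proof}

\section{Label errors}\label{ap:labels}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
Since $\omega\ge w$, the modified hypotheses still imply $\gamma\le1/16$. So $H=\hat J\triangle J$ has at most $8\gamma|J|$ elements, and $|\hat J|\ge|J|/2$.

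The set $H$ is determined by the estimated communities $k$ and $l$. Let $j\le2\gamma n$ be the total size of their symmetric differences with the true ones. For each $j\ge1$ there are at most $(2en/j)^j$ possibilities. We allow each of them a failure probability $e^{-r_j}$, where
\[
r_j=r+1+j\log(4en/j)\lesssim r+n\sqrt\gamma .
\]
These probabilities sum to at most $e^{-r-1}$. The concentration bounds on $J$ are used with $r+1$ in place of $r$.

\medskip\noindent\emph{Fixed $N$.}
For every pair of nodes, the probability that its count equals $s$ is within $2\omega$ of $f(s)$. Apply Hoeffding's inequality on $\hat J\setminus J$ and $J\setminus\hat J$ for each $s$. Simultaneously for all labelings,
\[
\|\mu-f\|\lesssim\|\mu_J-f\|+\frac{\omega|H|+\sqrt{|H|r_j}}{|J|}\lesssim\sqrt{\frac r{|J|}}+\gamma\omega+\sqrt{\frac{\gamma n}{|J|}} .
\]
Now apply Proposition~\ref{prop:det}.

\medskip\noindent\emph{Above the threshold.}
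In Section~\ref{sec:above}, the labels enter only when $\mu_J$ is replaced by $\mu$ in \eqref{eq:Z}. For $Z_3$ this costs at most $16\gamma\le16\gamma\omega/w$. The integrands of $Z_1$ and $Z_2$ are bounded in absolute value by the fixed function $\bar\chi=\tau+\chi\le2$. It satisfies $f(\bar\chi)\le2w$ and $\mu_J(\bar\chi)\lesssim w$. At any pair of nodes, its expectation is at most
\[
b_p(\bar\chi)+2\omega\le2f(\bar\chi)+2\omega\le6\omega .
\]
By Bernstein's inequality, its sum over $H$ is $O(\omega|H|+r_j)$, simultaneously for all labelings. The cost for $Z_1$ and $Z_2$ is therefore at most a constant times
\[
\gamma\,\mu_J(\bar\chi)+\frac{\omega|H|+r_j}{|J|}\lesssim\gamma\omega+\frac{n\sqrt\gamma}{|J|}+\sqrt{\frac{rw}{|J|}} .
\]
Thus \eqref{eq:Z} holds with the modified $\Err$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
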